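\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lamb}{{\boldsymbol\lambda}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strong Approximation of Entropy-Regularized Constrained\\ Markov Decision Processes in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

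\begin{document}
\maketitle

\begin{abstract}
We study the problem of computing the solution of an entropy-regularized constrained Markov decision process (CMDP), as opposed to a policy whose value is nearly optimal. The two tasks are far apart: a multiplier with a doubly exponentially small dual gap can induce a policy that is wrong by a constant. We prove that the optimal soft-max parameters and the optimal multipliers can nevertheless be computed to distance $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. This holds for every feasible instance with any number of constraints, without a Slater condition or an exploration assumption. The number of arithmetic operations does not depend on the rewards or on the regularization weight. We also compute the limit of the optimal policy as the regularization vanishes, and we show that one smooth convex constraint makes the task PosSLP-hard. For a single state, our result gives a polynomial-time algorithm for the minimizer of an unconstrained geometric program.
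\end{abstract}

\section{INTRODUCTION}

Constrained Markov decision processes (CMDPs) model an agent that maximizes its value while keeping several expected utilities above given thresholds \citep{altman1999}. Entropy regularization gives this problem a canonical answer. The optimal policy becomes unique, and it is the optimal policy of an unconstrained problem whose reward is penalized by Lagrange multipliers. This answer carries more information than its value. The policy prescribes what to do after a rare event, and the multipliers are the prices of the constraints. In maximum causal entropy inverse reinforcement learning, the multipliers are the learned reward \citep{ziebart2010}.

\citet{ying2022} showed how to reach this answer by minimizing the dual function. Their method converges at the rate $\widetilde{\mc O}(1/T)$ in general and linearly for one constraint, under a Slater condition, strong duality, and a uniform lower bound on the state visitation distribution. The last assumption converts a dual gap into a distance from the optimal policy. It fails as soon as some policy can avoid some state, which is typical when the constraints express safety.

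Without that assumption, faster minimization of the dual function does not resolve the difficulty. With regularization weight $\tau$, the optimal policy may visit a state with probability $e^{-1/\tau}$, which is doubly exponentially small in the input length, and the multipliers may be determined by what happens there. The guarantee of a linearly convergent method then locates the solution only after exponentially many iterations. In the terminology of \citet{etessami2010}, such guarantees concern \emph{weak} approximation, whereas we ask for \emph{strong} approximation, i.e.\ a point near the solution. For many problems the latter is at least as hard as PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit, which is not known to be in NP \citep{allender2009}.

We show that entropy-regularized CMDPs admit strong approximation in polynomial time, under no assumption other than feasibility.

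\subsection{Contributions}
We consider tabular CMDPs with known rational data.
\begin{itemize}
\item We prove that the logarithm of the optimal policy is globally Lipschitz in the scaled reward $r/\tau$. The constant involves no Slater margin and no visitation probability (Theorem~\ref{thm:lip}).
\item We show that the probabilities of rare events can be rescaled by enormous factors, through an explicit change of reward, with almost no other effect on the solution (Proposition~\ref{prop:rescale}).
\item We use these properties to compute the optimal log-policy, the multipliers, and an exactly feasible policy near the optimal one, in polynomial time (Theorem~\ref{thm:main}). As in the theorem of \citet{tardos1986} for linear programs, the number of arithmetic operations is independent of the objective.
\item We compute the limit of the optimal policy as $\tau\to0$, including at states that the limit never visits (Theorem~\ref{thm:limit}). We also show that strong approximation becomes PosSLP-hard with one smooth convex constraint (Theorem~\ref{thm:hard}).
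\item For a single state, we obtain strong approximation of unconstrained geometric programs in polynomial time, a question raised by \citet{burgisser2024} (Corollary~\ref{cor:gp}).
\end{itemize}

\subsection{Related Work}
\paragraph{CMDPs}
The closest papers are \citet{ying2022} and \citet{gladin2023}. The latter obtains a linear rate for several constraints by applying a cutting-plane method to the dual function. Entropy or KL regularization also underlies the fast rates of \citet{li2021} and \citet{liu2021} and the last-iterate guarantees of \citet{lu2026}. These analyses control the dual gap, the optimality gap or the constraint violation. Example~\ref{ex:weak} shows that polynomially many digits of accuracy in these quantities do not locate the solution.

\paragraph{Maximum Entropy Problems}
Maximum entropy problems and geometric programs can be weakly approximated in polynomial time \citep{singh2014,straszak2019,burgisser2020}, and \citet{linial2000} gave a strongly polynomial weak approximation for matrix scaling. For separable convex objectives, \citet{hochbaum1990} obtain strong approximation in time polynomial in the largest subdeterminant of the constraint matrix. Our dependence on such quantities is polylogarithmic, and the entropy of a policy is not separable. The limit of vanishing regularization was studied by \citet{cominetti1994} and \citet{weed2018} for linear programs, and by \citet{muller2024} for unconstrained MDPs.

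\paragraph{Layered Methods In Linear Programming}
With one state and equality constraints, Theorem~\ref{thm:lip} follows from the boundedness of weighted least-squares projections \citep{stewart1989,todd1990}. With several states, a change of policy also moves the visitation distribution, and controlling this effect is the main step of our proof. Grouping variables into layers separated by large gaps is an idea of \citet{vavasis1996}. We use the layers to modify the reward.

\subsection{Notations}
Logarithms are natural. Scalar functions, products and inequalities of vectors are entry-wise. For a set $\mc E$ of coordinates, $\one_{\mc E}$ is its indicator, $x_{\mc E}$ is the restriction of $x$, and $x(\mc E)=\sum_{i\in\mc E}x_i$. We write $[x]_+=\max\{x,0\}$. Each occurrence of $\poly(\cdot)$ denotes a fixed polynomial that does not depend on the instance.

\section{PROBLEM FORMULATION}\label{sec:form}

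\paragraph{Constrained MDP With Entropy Regularization}
An instance consists of finite state and action spaces $\mc S$ and $\mc A$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, an initial distribution $\rho$, a reward $r$, utilities $\bg=(g_1,\dots,g_n)$, thresholds $\bb$, and a weight $\tau>0$. Rewards and utilities may have either sign, so equality constraints are included. For a stationary policy $\pi$, let
\[
V_\tau^\pi(\rho)=\mathbb E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau\log\pi(a_t|s_t)\big),\qquad
U_\bg^\pi(\rho)=\mathbb E\sum_{t\ge0}\gamma^t\bg(s_t,a_t),
\]
where $s_0\sim\rho$. We consider the problem
\begin{equation}\label{eq:cmdp}
\max_\pi\ V_\tau^\pi(\rho)\quad\text{s.t.}\quad U_\bg^\pi(\rho)\ge\bb,
\end{equation}
and assume only that it is feasible. All data are rational and written in binary. Let $L_0$ be the encoding length of $(P,\gamma,\rho,\bg,\bb)$, and let $L$ be that of the whole instance, including $r$ and $\tau$.

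\paragraph{Occupancy Measures}
Let $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$ and $\mu^\pi(s,a)=d^\pi(s)\pi(a|s)$. The occupancy measures $\mu^\pi$ are exactly the vectors $\mu\ge0$ whose state marginal $d$ satisfies $d=(1-\gamma)\rho+\gamma P^\top\mu$ \citep{altman1999}. The slack of the $k$-th constraint is $\ip{g_k}{\mu}-(1-\gamma)b_k$. Let $\mc P$ be the polytope of occupancy measures with nonnegative slacks.

If $\mu(s,a)=0$ on all of $\mc P$, then no feasible policy ever uses the pair $(s,a)$. We find these pairs by linear programming and delete them, along with the states left without actions. Under the Slater condition, this removes only unreachable states. From now on, $\mc S$ is the set of remaining states and $N$ is the number of remaining pairs. Thus $\mc P\subset\R^N$ contains a positive vector. On this MDP, the dual function is
\[
D(\Lamb)=\max_\pi\ \big\{V_\tau^\pi(\rho)+\Lamb^\top(U_\bg^\pi(\rho)-\bb)\big\}.
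\]
Let $\pi_\Lamb$ be the maximizer, and let $\Lambda^\star$ be the set of minimizers of $D$ over $\Lamb\ge0$.

\paragraph{Optimality Conditions}
We will vary the reward, so for $q\in\R^N$ we set
\[
F_q(\mu)=\ip q\mu+\Ent(\mu),\qquad \Ent(\mu)=-\sum_{s,a}\mu(s,a)\log\frac{\mu(s,a)}{d(s)}\in[0,\log N].
\]
This function is concave \citep{neu2017}, and \eqref{eq:cmdp} amounts to maximizing $F_{r/\tau}$ over $\mc P$. For $z=(\Lamb,V)\in\R^n\times\R^{\mc S}$, define
\[
(Mz)(s,a)=\Lamb^\top\bg(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')-V(s).
\]
We call $z$ \emph{complementary} to $\mu\in\mc P$ if $\Lamb\ge0$ and $\lambda_k=0$ whenever the $k$-th slack of $\mu$ is positive.

\begin{lemma}\label{lem:kkt}
For every $q$, the function $F_q$ has a unique maximizer $\mu(q)$ on $\mc P$, and $\mu(q)>0$. A positive $\mu\in\mc P$ with policy $\pi$ equals $\mu(q)$ if and only if
\begin{equation}\label{eq:kkt}
\log\pi=q+Mz\quad\text{for some $z=(\Lamb,V)$ complementary to $\mu$.}
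\end{equation}
For $q=r/\tau$, the vectors $\tau\Lamb$ obtained in this way form $\Lambda^\star$. Moreover,
\begin{equation}\label{eq:growth}
F_q(\mu(q))-F_q(\mu)\ge\tfrac12(1-\gamma)^2\|\mu-\mu(q)\|_1^2,\qquad\forall\mu\in\mc P.
\end{equation}
\end{lemma}

Let $\theta(q)$ be the logarithm of the policy of $\mu(q)$, i.e.\ the normalized optimal soft-max parameter. The optimal policy of \eqref{eq:cmdp} satisfies $\log\pi_\tau^\star=\theta(r/\tau)$.

\paragraph{Two Constants}
Let $\delta\in(0,1]$ be a lower bound on every positive number among the coordinates and slacks of the vertices of $\mc P$, the numbers $\gamma P(s'|s,a)$, and the numbers $(1-\gamma)\rho(s)$.

For $\sigma\in\{+,0,-\}^n$, let $Z_\sigma$ be the cone of all $z=(\Lamb,V)$ with $\lambda_k\ge0$, $\lambda_k=0$ or $\lambda_k\le0$, according to $\sigma_k$. Let $\chi\ge1$ be such that, for every $\sigma$, every $z\in Z_\sigma$ and every set $\mc B$ of pairs, some $\tilde z\in Z_\sigma$ satisfies
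\begin{equation}\label{eq:chi}
(M\tilde z)_{\mc B}=0,\qquad\|M\tilde z-Mz\|_\infty\le\chi\|(Mz)_{\mc B}\|_\infty.
\end{equation}
By Lemma~\ref{lem:lp}, we may take $1/\delta$ and $\chi$ to be explicit numbers of the form $2^{\poly(L_0)}$.

\section{PROPERTIES OF THE OPTIMAL POLICY}\label{sec:prop}

We first illustrate the obstacle and then present the two properties that overcome it. The proofs for Sections~\ref{sec:form} and~\ref{sec:prop} are in Appendix~\ref{app:prop}.

\begin{example}\label{ex:weak}
Let $\gamma=1/2$. There are three states $s_1,s_2,s_\infty$ with two actions each. The process starts at $s_1$, and $s_\infty$ is absorbing. At $s_1$, one action earns reward $1$ and leads to $s_\infty$, and the other leads to $s_2$. Both actions at $s_2$ lead to $s_\infty$. All other rewards are zero. The only constraint is $\mu(s_2,1)-3\mu(s_2,2)\ge0$, which has a constant Slater margin.

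For $\lambda=0$, the policy $\pi_\lambda$ is uniform at $s_2$ and is infeasible. Hence the constraint is tight at the optimum, and $\pi_\tau^\star(1|s_2)=3/4$. Comparing with the best policy that avoids $s_2$ gives
\[
D(0)-\min_{\lambda\ge0}D(\lambda)\le\tau\log(1+e^{-1/\tau})\le\tau e^{-1/\tau}.
\]
The constraint violation at $\lambda=0$ is at most $e^{-1/\tau}$. For $\tau=2^{-k}$, both errors are doubly exponentially small in the input length, while the policy is wrong by $1/4$.
\end{example}

\subsection{Stability With Respect To The Reward}
In Example~\ref{ex:weak}, lowering the threshold by $e^{-1/\tau}$ changes the optimal policy by $1/4$. An algorithm therefore cannot afford to treat its numerical errors as perturbations of the constraints. Perturbations of the reward behave much better.

\begin{theorem}\label{thm:lip}
For all $q,q'\in\R^N$,
\[
\|\theta(q')-\theta(q)\|_\infty\le K\|q'-q\|_\infty,\qquad
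K:=\left(\frac{3(2\chi+1+|\mc S|)}{1-\gamma}\right)^{N}.
\]
In particular, $\log K\le\poly(L_0)$.
\end{theorem}

The bound is uniform in $q$, although the curvature of the dual function has no positive lower bound. The proof has three steps.
\begin{enumerate}
\item Suppose that the first-order change $h$ of the log-policy is much larger than the change of reward. The entries of $h$ split into large and small ones, with a gap between them. By \eqref{eq:chi}, $h$ is close to a vector $v$ in the range of $M$ that vanishes exactly on the small entries.
\item Complementary slackness implies that the change of occupancy has a nonpositive inner product with $v$.
\item The direct effect of $h$ on this inner product is positive. Its indirect effect, through the visitation distribution, is bounded by a smaller multiple of the same quantity. This is a contradiction, however small the occupancy of the large entries may be.
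\end{enumerate}

\subsection{Rescaling Rare Events}
Consider an ordered partition of the pairs into nonempty \emph{layers}. A positive vector $x$ is \emph{$\eta$-separated} if $x_j\le\eta x_i$ whenever $j$ lies in a later layer than $i$. For each state $s$, choose an action $a_s$ such that $(s,a_s)$ lies in the earliest layer that contains a pair of $s$. For a vector $u$ that is constant on layers, set
\[
\bar u(s,a)=u(s,a)-u(s,a_s).
\]

\begin{proposition}\label{prop:rescale}
Let $u$ be constant on layers and zero on the first layer. Suppose that $\mu(q)$ and $\mu(q)e^u$ are both $\eta$-separated, where
\begin{equation}\label{eq:zeta}
\zeta:=\frac{N\eta}{\delta}\le\frac{1-\gamma}{100K|\mc S|}.
\end{equation}
Let $z_0$ be complementary to $\mu(q)$, and let $q^+=q+\bar u-Mz_0$. Then
\begin{subequations}
\begin{gather}
\|\theta(q^+)-\theta(q)-\bar u\|_\infty\le8K\zeta,\label{eq:res1}\\
\tfrac12\,\mu(q)e^u\le\mu(q^+)\le2\,\mu(q)e^u.\label{eq:res2}
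\end{gather}
\end{subequations}
\end{proposition}

The error does not depend on the size of $u$. With two layers and $z_0=0$, the proposition says that a bonus for leaving the first layer scales all rare pairs by a common factor. Subtracting the bonus from the new log-policy nearly recovers the old one. The proof reweights the vertices of $\mc P$ in a decomposition of $\mu(q)$. This preserves feasibility and complementarity exactly, so the whole error can be charged to the reward.

\section{LIFTING ALGORITHM}\label{sec:alg}

Proposition~\ref{prop:rescale} suggests raising doubly exponentially small probabilities until polynomially many digits suffice to see them. We call this operation \emph{lifting}. We describe two tools before stating the method.

\subsection{Preliminary Tools}
\paragraph{Weak Solver}
Convex optimization and \eqref{eq:growth} give the optimal occupancy measure to additive accuracy.

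\begin{lemma}\label{lem:weak}
For rational $q$ and $\xi\in(0,1)$, a procedure $\mathrm{Weak}(q,\xi)$ returns $\hat\mu$ with $\|\hat\mu-\mu(q)\|_1\le\xi$. It runs in polynomial time. Its number of arithmetic operations and the length of its output are at most $\poly(L_0,\log(1/\xi))$.
\end{lemma}

\paragraph{Locating The Bonus}
Let $\mc E$ be a nonempty set of pairs on which some vertex of $\mc P$ vanishes. Define
\begin{equation}\label{eq:break}
\Psi=\max\{\ip q\mu:\mu\in\mc P,\ \mu(\mc E)=0\},\qquad
c^\sharp=\min_{\substack{v\text{ vertex of }\mc P\\ v(\mc E)>0}}\frac{\Psi-\ip qv}{v(\mc E)}.
\end{equation}
The number $c^\sharp$ is the value of the linear program $\min\{t\Psi-\ip qx:t\ge0,\ x\in t\mc P,\ x(\mc E)=1\}$. It is the bonus at which $\mc E$ becomes attractive without regularization.

\begin{lemma}\label{lem:window}
The function $m(c)=\ip{\one_{\mc E}}{\mu(q+c\one_{\mc E})}$ is nondecreasing. For every $W>0$, we have $m(c)\le N/W$ if $c\le c^\sharp-W$, and $m(c)\ge\delta-N/W$ if $c\ge c^\sharp+W$.
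\end{lemma}

\subsection{Lifting Method With A Weak Subroutine}
Algorithm~\ref{alg:lift} uses the parameters
\begin{equation}\label{eq:param}
\zeta=\frac{\varepsilon(1-\gamma)}{100KN},\qquad\eta=\frac{\delta\zeta}{N},\qquad
\omega=\frac{\eta(1-\gamma)}{200N},\qquad p_j=\frac{\omega^{N(j-1)}}{N},
\end{equation}
where we take $\varepsilon\in(0,1)$ to be a power of two. Each round finds a gap in the current occupancy measure. This gap separates the frequent pairs $\mc B$ from the rare ones. The \emph{exits} $\mc E$ are the rare pairs whose state also has a frequent action. A bisection finds a bonus for the exits that makes one of them visible while preserving a gap. When all pairs are visible, one more call to the weak solver gives the log-policy, and the accumulated bonuses are subtracted.

\begin{algorithm}[t]
\caption{Lifting Method with a Weak Subroutine}\label{alg:lift}
\begin{algorithmic}[1]
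\STATE {\bfseries Input:} A feasible CMDP and an accuracy $\varepsilon$. Set $q\leftarrow r/\tau$.
\FOR{$j=1,2,\dots,N$}
\STATE Compute $\hat\mu\leftarrow\mathrm{Weak}(q,p_j\omega^N/4)$.
\STATE Choose $\varphi\in\{p_j\omega^k/2:0\le k<N\}$ such that no entry of $\hat\mu$ lies in $[\varphi\omega,\varphi)$.
\STATE Set $\mc B\leftarrow\{i:\hat\mu_i\ge\varphi\}$. If $\mc B$ contains all pairs, {\bfseries break}.
\STATE Set $\mc E\leftarrow\{(s,a)\notin\mc B:(s,a')\in\mc B\text{ for some }a'\}$, $\bar m\leftarrow8N\varphi\omega$, and $W\leftarrow4N/\bar m$.
\STATE Compute $c^\sharp$ from \eqref{eq:break}. Set $c^-\leftarrow[c^\sharp-W]_+$ and $c^+\leftarrow c^\sharp+W$.
\WHILE{$c^+-c^->1$}
\STATE Set $c\leftarrow(c^-+c^+)/2$ and $\hat\mu\leftarrow\mathrm{Weak}(q+c\one_{\mc E},\bar m/2)$.
\STATE If $\hat\mu(\mc E)<\bar m$, set $c^-\leftarrow c$. Otherwise, set $c^+\leftarrow c$.
\ENDWHILE
\STATE Lift the exits: $q\leftarrow q+c^+\one_{\mc E}$.
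\ENDFOR
\STATE Let $\hat\pi$ be the policy of $\mathrm{Weak}(q,\varepsilon\varphi/20)$.
\STATE {\bfseries Output:} $\hat\theta=\log\hat\pi-(q-r/\tau)$, with the logarithms evaluated to accuracy $\varepsilon/4$.
\end{algorithmic}
\end{algorithm}

\section{COMPLEXITY ANALYSIS}\label{sec:main}

We now state the main result. The proofs for Sections~\ref{sec:alg} and~\ref{sec:main} are in Appendix~\ref{app:main}. Comparisons count as arithmetic operations.

\begin{theorem}\label{thm:main}
For every feasible instance of \eqref{eq:cmdp} and every $\varepsilon\in(0,1)$, a deterministic algorithm computes a rational vector $\hat\theta$, a rational multiplier $\hat\Lamb\ge0$, and a rational policy $\tilde\pi$ such that
\begin{subequations}
\begin{gather}
\|\hat\theta-\log\pi_\tau^\star\|_\infty\le\varepsilon,\label{eq:main1}\\
\min_{\Lamb^\star\in\Lambda^\star}\|\hat\Lamb-\Lamb^\star\|_\infty\le\tau\varepsilon,\label{eq:main2}\\
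\|\tilde\pi-\pi_\tau^\star\|_\infty\le\varepsilon\quad\text{and}\quad U_\bg^{\tilde\pi}(\rho)\ge\bb.\label{eq:main3}
\end{gather}
\end{subequations}
It performs $\poly(L_0,\log(1/\varepsilon))$ arithmetic operations on numbers of $\poly(L,\log(1/\varepsilon))$ bits.
\end{theorem}

Inequality \eqref{eq:main1} gives every optimal action probability to relative accuracy, including those that are too small to be written in fixed-point notation. The proof rests on one invariant: at the start of round $j$, at least $j$ entries of $\mu(q)$ are at least $p_j$. Hence there are fewer than $N$ lifts, and each contributes an error of at most $8K\zeta$. The required number of digits grows only additively from round to round. Each of \eqref{eq:main2} and \eqref{eq:main3} then follows from \eqref{eq:main1} by solving a linear program.

\begin{remark}[Role of exploration]
If all visitation probabilities are at least $2^{-\poly(L)}$, then an additive approximation of $\pi_\tau^\star$ already follows from Lemma~\ref{lem:weak}. This is essentially the conversion used by \citet{ying2022}. It does not yield \eqref{eq:main1} or \eqref{eq:main2} even for a single state, because actions can be rare when states are not.
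\end{remark}

Next we let the regularization vanish. In a standard CMDP, optimality places no restriction on the policy at unvisited states. Entropy regularization selects a policy at those states as well, and this selection can be computed.

\begin{theorem}\label{thm:limit}
Fix all data except $\tau$, and let $L_1$ be their encoding length. There are a rational vector $A_0\le0$, a vector $\theta_0$, and a number $\tau_0\ge2^{-\poly(L_1)}$ such that
\[
\big\|\log\pi_\tau^\star-A_0/\tau-\theta_0\big\|_\infty\le e^{-\tau_0/\tau},\qquad\forall\tau\in(0,\tau_0].
\]
In time $\poly(L_1,\log(1/\varepsilon))$, one can compute $A_0$ exactly and $\theta_0$ to accuracy $\varepsilon$. The limit $\lim_{\tau\to0}\pi_\tau^\star=e^{\theta_0}\one_{\{A_0=0\}}$ is optimal for the standard CMDP and has the largest entropy among its optimal policies.
\end{theorem}

Finally, Theorem~\ref{thm:main} is not a consequence of convexity alone. The problem PosSLP asks whether a straight-line program that starts from $1$ and uses $+,-,\times$ outputs a positive integer.

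\begin{theorem}\label{thm:hard}
The following tasks are PosSLP-hard, even with $\gamma=1/2$, two actions per state, one constraint, and a constant Slater margin.
\begin{enumerate}
\item Decide whether $0\in\Lambda^\star$ in problem \eqref{eq:cmdp}.
\item Approximate the optimal policy within $0.1$ at a given state, when the constraint has the convex form $[\mu_i-\mu_j]_+^2\le\mu_k$.
\end{enumerate}
\end{theorem}

By the first statement, identifying the binding constraints is itself hard. Algorithm~\ref{alg:lift} never needs to identify them.

\section{CMDPS WITH A SINGLE STATE}\label{sec:single}

With one state and equality constraints, \eqref{eq:cmdp} is the classical maximum entropy problem, and its dual is an unconstrained geometric program. \citet{burgisser2024} encountered the problem of approximating the minimizer of such a program in their study of torus orbits. The following corollary is proved in Appendix~\ref{app:single}.

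\begin{corollary}\label{cor:gp}
\begin{enumerate}
\item Let $c_1,\dots,c_N$ be positive rationals, and let $a_1,\dots,a_N\in\mathbb Q^n$ have $0$ in the relative interior of their convex hull. The minimum-norm minimizer of $f(x)=\sum_ic_ie^{\ip{a_i}x}$ can be computed to distance $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\item Let $C\in\mathbb Q^{m\times m}$ and let $\tau>0$ be rational. The logarithms of all entries of the doubly stochastic scaling of $e^{-C/\tau}$ can be computed to accuracy $\varepsilon$ with $\poly(m,\log(1/\varepsilon))$ arithmetic operations on numbers of polynomial length.
\end{enumerate}
\end{corollary}

With several states and feature-matching equality constraints, $D$ is the training objective of maximum causal entropy inverse reinforcement learning. If every state is absorbing, it is the objective of multinomial logistic regression. Thus \eqref{eq:main2} also locates the fitted parameters of these models in polynomial time, whenever a policy with full support matches the features.

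\section{CONCLUSION}

We proved that the optimal policy and multipliers of every feasible entropy-regularized CMDP can be computed to any accuracy in polynomial time. The solution is stable under changes of the reward, and a suitable change of reward supplies the exploration that the dual-to-primal conversion needs. The result concerns exact data. The constant $K$ can be exponentially large, and we have not optimized the degree of the polynomial. It remains open whether strong approximation is possible when the state or action space is exponentially large and is accessed through a counting oracle.

\appendix

\section{Proofs of Results in Sections~\ref{sec:form} and~\ref{sec:prop}}\label{app:prop}

The flow equations give, for every policy $\pi$ and every $z=(\Lamb,V)$,
\begin{equation}\label{eq:pair}
\ip{\mu^\pi}{Mz}=(1-\gamma)\big(\Lamb^\top U_\bg^\pi(\rho)-\rho^\top V\big).
\end{equation}

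\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Suppose that a policy $\pi$ satisfies $\log\pi=q+Mz$. By \eqref{eq:pair}, every occupancy measure $\mu'$, with marginal $d'$ and policy $\pi'$, satisfies
\begin{equation}\label{eq:identity}
F_q(\mu')+(1-\gamma)\Lamb^\top\big(U_\bg^{\pi'}(\rho)-\bb\big)
=(1-\gamma)(\rho^\top V-\Lamb^\top\bb)-\sum_sd'(s)\,\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).
\end{equation}
Write $\mu=\mu^\pi$ and $d=d^\pi$. We have $\mu'-\mu=d'(\pi'-\pi)+(d'-d)\pi$ and $\|d'-d\|_1\le\gamma\|\mu'-\mu\|_1$. Therefore
\[
(1-\gamma)\|\mu'-\mu\|_1\le\sum_sd'(s)\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1.
\]
By the inequalities of Pinsker and Jensen, the last sum in \eqref{eq:identity} is at least $\frac12(1-\gamma)^2\|\mu'-\mu\|_1^2$. Hence $\mu$ is the unique maximizer of the left side of \eqref{eq:identity}, which is the Lagrangian. If also $\mu\in\mc P$ and $z$ is complementary to $\mu$, it follows that $\mu$ is the unique maximizer of $F_q$ on $\mc P$ and that \eqref{eq:growth} holds.

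Conversely, a maximizer exists by compactness. The constraints are affine and are satisfied by a positive occupancy measure, which lies in the relative interior of the set of all occupancy measures. Thus there is a multiplier $\Lamb\ge0$ such that every maximizer satisfies complementary slackness and maximizes the Lagrangian \citep[Theorems~28.1 and~28.2]{rockafellar1970}. Let $V$ be the fixed point of the soft Bellman operator for the reward $q+\Lamb^\top\bg$ and weight $1$. Then $q+Mz$ is the logarithm of a policy. By the first paragraph, the maximizer is the occupancy measure of this policy. It is positive because all states are reachable.

This also proves strong duality. Consequently, the multipliers with the above property are exactly the minimizers of the dual function. Since $(1-\gamma)V_\tau^\pi(\rho)=\tau F_{r/\tau}(\mu^\pi)$, they correspond to $\Lambda^\star$ under multiplication by $\tau$.
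\end{proof}

We need two bounds on the response of the visitation distribution, one in $\ell_1$ and one entry-wise.

\begin{lemma}\label{lem:visit}
Let $\pi$ be a positive policy with occupancy measure $\mu$ and marginal $d$. If $\log\pi$ moves through log-policies with velocity $h$, then $d$ moves with velocity $\mc T(\mu h)$, where $\mc T$ is a nonnegative matrix satisfying
\begin{equation}\label{eq:T}
\|\mc Tx\|_1\le\frac{\|x\|_1}{1-\gamma}\quad\forall x,\qquad \mc T\mu\le\frac{|\mc S|}{1-\gamma}\,d.
\end{equation}
Moreover, $\|\log\mu^{\pi'}-\log\mu^\pi\|_\infty\le\frac{3|\mc S|}{1-\gamma}\|\log\pi'-\log\pi\|_\infty$ for all positive policies $\pi,\pi'$.
\end{lemma}

\begin{proof}
Let $G=(I-\gamma P_\pi)^{-1}$, where $P_\pi$ is the state transition matrix of $\pi$. Differentiating $d=(1-\gamma)\rho+\gamma P^\top(d\pi)$ gives $\mc T=\gamma G^\top P^\top$. The rows of $G$ sum to $1/(1-\gamma)$, which proves the first bound.

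For a state $s'$, let $T'$ be its first hitting time and let $w=(1-\gamma)\mathbb E[\gamma^{T'}]$. The strong Markov property gives $d(s')=wG(s',s')$ and $d(s)\ge wG(s',s)$. Hence
\[
d(s')G(s',s)\le G(s',s')d(s)\le\frac{d(s)}{1-\gamma}.
\]
Since $\gamma P^\top\mu\le d$, summing over $s'$ proves the second bound.

For the last claim, let $x=\|\log\pi'-\log\pi\|_\infty$. Along $\pi_t\propto\pi^{1-t}(\pi')^t$, the velocity of $\log\pi_t$ has norm at most $2x$. By \eqref{eq:T}, the velocity of $\log d^{\pi_t}$ has norm at most $2|\mc S|x/(1-\gamma)$. Integrating and adding $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $\kappa=2\chi+1$ and $\Gamma=3(\kappa+|\mc S|)/(1-\gamma)$, so that $K=\Gamma^N$. Since $F_q(\mu(q))-F_q(\mu(q'))\le2\|q-q'\|_\infty$, inequality \eqref{eq:growth} shows that $\mu(\cdot)$ is continuous. As it is positive, $\theta(\cdot)$ is continuous too. It suffices to prove, at every $q$, that
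\[
\limsup_{q'\to q}\frac{\|\theta(q')-\theta(q)\|_\infty}{\|q'-q\|_\infty}\le K,
\]
because the global bound then follows along line segments. Suppose that this fails. Then there are $q_j\to q$ with $t_j:=\|\theta(q_j)-\theta(q)\|_\infty>K\|q_j-q\|_\infty$. Let $\mu,d,\pi$ describe the optimum at $q$.

\emph{Step 1: passing to a limit.}
Choose $z$ and $z_j$ satisfying \eqref{eq:kkt} at $q$ and $q_j$. Along a subsequence, the sign pattern $\sigma$ of $\Lamb_j-\Lamb$ is constant. If $\sigma_k=+$, the $k$-th constraint is tight at $\mu(q_j)$, so $\ip{g_k}{\mu(q_j)-\mu}\le0$. If $\sigma_k=-$, it is tight at $\mu$, and the reverse inequality holds. By \eqref{eq:pair},
\begin{equation}\label{eq:sign}
\ip{\mu(q_j)-\mu}{M\tilde z}\le0,\qquad\forall\tilde z\in Z_\sigma.
\end{equation}
Along a further subsequence, $(\theta(q_j)-\theta(q))/t_j\to h$ and $(q_j-q)/t_j\to e$. These limits satisfy
\[
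\|h\|_\infty=1,\qquad\|e\|_\infty\le\Gamma^{-N},\qquad\sum_a\pi(a|s)h(s,a)=0\quad\forall s.
\]
The cone $MZ_\sigma$ is polyhedral and hence closed, so $h-e\in MZ_\sigma$. The occupancy measure is a smooth function of the soft-max parameter. Thus Lemma~\ref{lem:visit} gives
\[
\frac{\mu(q_j)-\mu}{t_j}\to\nu:=\mu h+\dot d\,\pi,\qquad\dot d=\mc T(\mu h).
\]
By \eqref{eq:sign}, $\ip\nu v\le0$ for every $v\in MZ_\sigma$.

\emph{Step 2: choosing a test vector.}
One entry of $|h|$ equals $1$, so at least one of the $N$ intervals $(\Gamma^{-k},\Gamma^{-k+1})$, $1\le k\le N$, contains no entry of $|h|$. Call it $(t,\Gamma t)$. The pairs split into
\[
\mc B=\{i:|h_i|\le t\},\qquad\mc I=\{i:|h_i|\ge\Gamma t\}\ne\emptyset.
\]
We have $\|e\|_\infty\le t$, and therefore $|h-e|\le2t$ on $\mc B$. By \eqref{eq:chi}, there is $v\in MZ_\sigma$ with
\[
v_{\mc B}=0,\qquad\|v-h\|_\infty\le\kappa t.
\]

\emph{Step 3: evaluating the inner product.}
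Set $m=\sum_{i\in\mc I}\mu_i|h_i|>0$ and $\hat v(s)=\sum_a\pi(a|s)v(s,a)$. Then
\begin{equation}\label{eq:three}
\ip\nu v=\sum_{i\in\mc I}\mu_ih_iv_i+\ip{\mc T(\mu h\one_{\mc I})}{\hat v}+\ip{\mc T(\mu h\one_{\mc B})}{\hat v}.
\end{equation}
On $\mc I$ we have $h_iv_i\ge|h_i|(\Gamma-\kappa)t$. Hence the first term is at least $(\Gamma-\kappa)tm$.

Since $h$ has mean zero under $\pi(\cdot|s)$, we have $\|\hat v\|_\infty\le\kappa t$. By the first bound in \eqref{eq:T}, the second term has absolute value at most $\kappa tm/(1-\gamma)$.

Finally, $v$ vanishes on $\mc B$ and $|v|\le2|h|$ on $\mc I$, so $\sum_sd(s)|\hat v(s)|\le2m$. The second bound in \eqref{eq:T} gives $|\mc T(\mu h\one_{\mc B})|\le t|\mc S|d/(1-\gamma)$. The third term therefore has absolute value at most $2|\mc S|tm/(1-\gamma)$.

Substituting into \eqref{eq:three}, we obtain
\[
\ip\nu v\ge tm\left(\Gamma-\kappa-\frac{\kappa+2|\mc S|}{1-\gamma}\right)>0,
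\]
which contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rescale}]
Let $\mu,d,\pi$ describe the optimum at $q$. Write $\mu=\sum_v\alpha_vv$ as a convex combination of vertices of $\mc P$ with positive weights. Assign each vertex to the last layer that its support meets, and let $u_v$ be the value of $u$ on that layer. Define
\[
\tilde\mu=\sum_v\alpha_ve^{u_v}v,\qquad\mu'=\tilde\mu/\|\tilde\mu\|_1.
\]
Then $\mu'$ is a convex combination of the same vertices. It is positive, it belongs to $\mc P$, and it has the same tight constraints as $\mu$.

The vertices assigned to a layer $\mc L$ have total weight at most $\mu(\mc L)/\delta$. Fix a pair $i$. A vertex with $v_i>0$ is assigned either to the layer of $i$, in which case $u_v=u_i$, or to a later layer. As $v_i\le1$, separation shows that vertices of the second kind contribute at most $\zeta\mu_i$ to $\mu_i$, and at most $\zeta\mu_ie^{u_i}$ to $\tilde\mu_i$. Therefore
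\begin{equation}\label{eq:tilde}
1-\zeta\le\frac{\tilde\mu_i}{\mu_ie^{u_i}}\le1+\zeta.
\end{equation}

Fix a state $s$, and let $w$ be the $\mu$-mass of its pairs in the layer of $(s,a_s)$. By separation, both $d(s)$ and $e^{-u(s,a_s)}\sum_a\mu(s,a)e^{u(s,a)}$ lie in $[w,(1+\zeta)w]$. Together with \eqref{eq:tilde}, this shows that the policy $\pi'$ of $\mu'$ satisfies
\begin{equation}\label{eq:piprime}
\|\log\pi'-\log\pi-\bar u\|_\infty\le\log\frac{(1+\zeta)^2}{1-\zeta}\le4\zeta.
\end{equation}

Let $z$ satisfy \eqref{eq:kkt} at $q$, and put $q'=q+\log\pi'-\log\pi-Mz_0$. Then $\log\pi'=q'+M(z+z_0)$, and $z+z_0$ is complementary to $\mu'$. Lemma~\ref{lem:kkt} gives $\theta(q')=\log\pi'$. By \eqref{eq:piprime}, $\|q'-q^+\|_\infty\le4\zeta$. Theorem~\ref{thm:lip} now gives $\|\theta(q^+)-\log\pi'\|_\infty\le4K\zeta$, and \eqref{eq:res1} follows.

By Lemma~\ref{lem:visit} and \eqref{eq:zeta}, $\|\log\mu(q^+)-\log\mu'\|_\infty\le0.12$. Since $u=0$ on the first layer, separation gives $|\,\|\mu e^u\|_1-1|\le\zeta$. With \eqref{eq:tilde} and $\zeta\le0.01$, we get $\|\log\mu'-\log(\mu e^u)\|_\infty\le0.04$. These two bounds imply \eqref{eq:res2}.
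\end{proof}

\section{Proofs of Results in Sections~\ref{sec:alg} and~\ref{sec:main}}\label{app:main}

\subsection{The Two Tools}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
By \eqref{eq:growth}, it suffices to maximize $F_q$ over $\mc P$ to accuracy $\xi'=(1-\gamma)^2\xi^2/2$. Since $|x\log x-y\log y|\le\sqrt{|x-y|}$ on $[0,1]$, we have
\begin{equation}\label{eq:modulus}
|\Ent(\mu)-\Ent(\mu')|\le2N\sqrt{\|\mu-\mu'\|_1}.
\end{equation}

Let $x(\mu)\ge0$ list the coordinates and the slacks of $\mu$. Solve the linear program $\max_{\mu\in\mc P}\ip q\mu$ and its dual by Lemma~\ref{lem:tardos}. This gives an optimum $\mu^0$ and reduced costs $w\ge0$ such that
\[
\ip q\mu=\ip q{\mu^0}-\ip w{x(\mu)},\qquad\forall\mu\in\mc P.
\]
Since $F_q(\mu(q))\ge F_q(\mu^0)$, we have $\ip w{x(\mu(q))}\le\log N$.

Let $\alpha=\frac12(\xi'/6N)^2$ and $W'=N/(\alpha\delta)$. Let $\mc P'$ be the face on which $x_i(\mu)=0$ for all $i$ with $w_i>W'$. It contains $\mu^0$. Each vertex outside $\mc P'$ has cost $\ip w{x(\cdot)}$ at least $W'\delta$, so such vertices have total weight at most $\alpha$ in any decomposition of $\mu(q)$. Replace them by $\mu^0$. The linear term does not decrease, and by \eqref{eq:modulus} the entropy changes by at most $\xi'/3$. Hence restricting to $\mc P'$ loses at most $\xi'/3$.

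On $\mc P'$ only the costs $w_i\le W'$ matter. Round them by bisection so that the objective changes by at most $\xi'/6$ everywhere. Up to an additive constant, the resulting problem has encoding length $\poly(L_0,\log(1/\xi))$. Solve it to accuracy $\xi'/3$ by Lemma~\ref{lem:ellipsoid}. The total loss is at most $\xi'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Adding the optimality inequalities at $c$ and $c'$ gives $(c-c')(m(c)-m(c'))\ge0$.

By \eqref{eq:break}, $\ip{q+c^\sharp\one_{\mc E}}\mu\le\Psi$ at every vertex, and hence on $\mc P$. The maximum of $F_{q+c\one_{\mc E}}$ is therefore at most $\Psi+(c-c^\sharp)m(c)+\log N$. This maximum is always at least $\Psi$, which proves the first bound. For $c\ge c^\sharp$, a vertex attaining $c^\sharp$ shows that it is at least $\Psi+(c-c^\sharp)\delta$, which proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

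\emph{Step 1: the gap.}
We prove by induction that, at the start of round $j$, at least $j$ entries of $\mu:=\mu(q)$ are at least $p_j$. This is clear for $j=1$.

In round $j$, these entries of $\hat\mu$ are at least $p_j/2$. The $N$ candidate intervals $[\varphi\omega,\varphi)$ are disjoint and lie below $p_j/2$, so one of them contains no entry of $\hat\mu$. Thus $\varphi$ exists and $|\mc B|\ge j$. In particular, the loop breaks in round $N$ at the latest. Let $\mc R$ be the complement of $\mc B$. The error of $\hat\mu$ is at most $\varphi\omega/2$, so
\begin{equation}\label{eq:gap}
\mu_i\ge\varphi/2\quad(i\in\mc B),\qquad\mu_i\le2\varphi\omega\quad(i\in\mc R).
\end{equation}

Suppose that $\mc R\ne\emptyset$. A state all of whose pairs are in $\mc R$ has mass at most $2N\varphi\omega<\delta\varphi/2$. By the definition of $\delta$, it is outside the support of $\rho$, and no pair of $\mc B$ leads to it. Summing the flow equations over these states gives $\mu(\mc R\setminus\mc E)\le\gamma\mu(\mc R)$. Hence
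\begin{equation}\label{eq:exit}
0<\mu(\mc R)\le\frac{\mu(\mc E)}{1-\gamma}.
\end{equation}
In the notation of Lemma~\ref{lem:window}, $0<m(0)\le\bar m/4$, and $\bar m\le\delta/2$. Thus $\mc E$ is nonempty, some vertex vanishes on $\mc E$, and $c^\sharp$ is well defined.

\emph{Step 2: the lift.}
Define $c_1>0$ by $e^{c_1}m(0)=4\bar m$. For $0\le c\le c_1+1$, \eqref{eq:exit} and \eqref{eq:param} give
\[
e^c\mu(\mc R)\le\frac{11\bar m}{1-\gamma}\le\frac{\eta\varphi}2.
\]
By \eqref{eq:gap}, Proposition~\ref{prop:rescale} applies for these $c$ with the layers $(\mc B,\mc R)$, with $u=c\one_{\mc R}$, and with $z_0=0$. Here $\bar u=c\one_{\mc E}$. In particular, \eqref{eq:res2} gives $m(c_1)\ge2\bar m$.

By Lemma~\ref{lem:window}, $m(c)\ge\delta-\bar m/4>\bar m$ for all $c\ge c^\sharp+W$. Since $m(0)\le\bar m/4$, we have $c^\sharp+W>0$. The same lemma shows that initially $0\le c^-<c^+$ and
\[
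m(c^-)\le3\bar m/2,\qquad m(c^+)\ge\bar m/2.
\]
The bisection preserves both inequalities, because its estimates have error at most $\bar m/2$. By monotonicity, $c^-<c_1$ throughout. The final $c^+$ therefore lies in $[0,c_1+1]$, and Proposition~\ref{prop:rescale} applies to it.

After the lift, every entry in $\mc B$ is at least $\varphi/4$ by \eqref{eq:res2}. Some entry in $\mc E$ is at least $\bar m/(2N)=4\varphi\omega$. Both numbers are at least $p_j\omega^N=p_{j+1}$, which completes the induction.

\emph{Step 3: accuracy.}
By \eqref{eq:res1}, each lift changes $\theta(q)-q$ by at most $8K\zeta$. The total change is at most $8KN\zeta\le\varepsilon/10$. When the loop breaks, all entries of $\mu(q)$ are at least $\varphi/2$. The final call therefore has relative error at most $\varepsilon/10$ in each entry, and $\|\log\hat\pi-\theta(q)\|_\infty\le\varepsilon/4$. Adding the error in evaluating the logarithms proves \eqref{eq:main1}.

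\emph{Step 4: complexity.}
All accuracies and all values of $W$ have encoding length $\poly(L_0,\log(1/\varepsilon))$. Each bisection takes $\mc O(\log W)$ steps. The linear programs for \eqref{eq:break} have constraint matrices of length $\poly(L_0)$. Lemmas~\ref{lem:weak} and~\ref{lem:tardos} now give the bound on the number of operations.

By \eqref{eq:break} and the form of the bisection, each $c^+$ is an affine combination of the entries of the current $q$ with coefficients of length $\poly(L_0,\log(1/\varepsilon))$. If $q$ is written over a common denominator, each round adds only this many bits to each number. This proves the bound on the length of the numbers.

\emph{Step 5: multipliers.}
Let $q=r/\tau$ and $J(z)=\rho^\top V-\Lamb^\top\bb$. By \eqref{eq:identity} with $\pi'=\pi=\pi_\tau^\star$, the set of vectors $z$ satisfying \eqref{eq:kkt} is
\[
Z^\star=\{z:\ \Lamb\ge0,\ \ q+Mz=\theta(q),\ \ J(z)\le J^\star\},\qquad J^\star=\frac{F_q(\mu(q))}{1-\gamma}.
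\]
Compute $\hat\theta$ to accuracy $\varepsilon'$, and solve the linear program
\[
\min\{J(z):\ \Lamb\ge0,\ \|q+Mz-\hat\theta\|_\infty\le\varepsilon'\}.
\]
Its feasible set contains $Z^\star$. Its objective is bounded below, since \eqref{eq:pair} gives $J(z)\ge-\|Mz\|_\infty/(1-\gamma)$ when $\Lamb\ge0$. An optimal solution $z$ satisfies $J(z)\le J^\star$, so it violates the system defining $Z^\star$ by at most $2\varepsilon'$. By Lemma~\ref{lem:lp}, it is within $2^{\poly(L_0)}\varepsilon'$ of $Z^\star$. Taking $\varepsilon'=2^{-\poly(L_0)}\varepsilon$ and $\hat\Lamb=\tau\Lamb$ proves \eqref{eq:main2}.

\emph{Step 6: an exactly feasible policy.}
From \eqref{eq:main1} at accuracy $\varepsilon/8$, compute a vector $y$ with entries of $\mc O(\log(2/\varepsilon))$ bits such that $\|y-\pi_\tau^\star\|_\infty\le\varepsilon/2$. Maximize $\min_sd(s)$ over $\mu\in\mc P$ subject to
\[
|\mu(s,a)-y(s,a)d(s)|\le\tfrac\varepsilon2\,d(s),\qquad\forall(s,a).
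\]
This is a linear program, and $\mu(r/\tau)$ shows that its value is positive. The policy of an optimal solution satisfies \eqref{eq:main3}. By Lemma~\ref{lem:tardos}, Steps 5 and 6 respect the stated complexity bounds. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Write $t=1/\tau$ and $f(t)=\theta(tr)$. Let $\Delta=2^{-\poly(L_1)}$ be fixed below, and let $t\ge1/\Delta$. Sort the entries of $\mu=\mu(tr)$ in decreasing order, and start a new layer whenever two consecutive entries have ratio greater than $e^{\Delta t}$. Then $\mu$ is $e^{-\Delta t}$-separated, and $\log\mu$ varies by at most $N\Delta t$ within each layer. Take $a_s$ to be a most likely action at $s$.

Consider the following linear system in $(u,z_0)$:
\begin{equation}\label{eq:system}
\begin{gathered}
u\text{ is constant on layers and nonincreasing from one layer to the next},\\
z_0\text{ is complementary to }\mu,\qquad u(s,a)-u(s,a_s)=r(s,a)+(Mz_0)(s,a)\quad\forall(s,a).
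\end{gathered}
\end{equation}
It depends on $t$ only through the layers, the actions $a_s$ and the set of tight constraints. Its encoding length is therefore $\poly(L_1)$, uniformly in $t$ and $\Delta$.

Let $z$ satisfy \eqref{eq:kkt} at $tr$. The optimal probability of $a_s$ is at least $1/N$. Hence the point $(\log\mu,z)/t$ violates \eqref{eq:system} by at most $\max\{N\Delta,(\log N)/t\}=N\Delta$. By Lemma~\ref{lem:lp}, we can choose $\Delta$ so that this forces \eqref{eq:system} to be feasible. Take a solution of polynomial length, shift $u$ so that it vanishes on the first layer, and set $A_0=\bar u\le0$.

For every $t'\ge t$, the vector $\mu e^{(t'-t)u}$ is still $e^{-\Delta t}$-separated, and
\[
tr+(t'-t)(\bar u-Mz_0)=t'r.
\]
There is $t_0=2^{\poly(L_1)}$ such that, for $t\ge t_0$, condition \eqref{eq:zeta} holds with $\eta=e^{-\Delta t}$ and $8K\zeta\le e^{-\Delta t/2}$. Proposition~\ref{prop:rescale} then gives
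\begin{equation}\label{eq:cauchy}
\|f(t')-f(t)-(t'-t)A_0\|_\infty\le e^{-\Delta t/2},\qquad\forall t'\ge t\ge t_0.
\end{equation}
Dividing by $t'$ shows that $A_0=\lim_{t'\to\infty}f(t')/t'$, so $A_0$ does not depend on $t$. By \eqref{eq:cauchy}, $f(t)-tA_0$ converges to some $\theta_0$, with error at most $e^{-\Delta t/2}$. The expansion follows with $\tau_0=\min\{\Delta/2,1/t_0\}$.

By \eqref{eq:cauchy} and Theorem~\ref{thm:main}, evaluating $f(t+1)-f(t)$ at a suitable $t=2^{\poly(L_1)}$ gives $A_0$ to any prescribed polynomial number of digits. Its entries have polynomial length, so continued fractions recover them exactly \citep[Chapter~6]{schrijver1986}. Evaluating $f(t)-tA_0$ at an integer $t$ of order $\log(4/\varepsilon)/\tau_0$ gives $\theta_0$.

Finally, let $\mu^\circ$ be optimal for the standard CMDP. From $F_{tr}(\mu(tr))\ge F_{tr}(\mu^\circ)$ we obtain $\ip r{\mu(tr)}\ge\ip r{\mu^\circ}-(\log N)/t$ and $\Ent(\mu(tr))\ge\Ent(\mu^\circ)$. Occupancy measures are continuous in the policy, so letting $t\to\infty$ proves the last claim. \qed

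\subsection{Proof of Theorem~\ref{thm:hard}}

We represent numbers as differences of values, in analogy with the representation of neural networks as differences of convex functions \citep{zhang2018}. As is common in reductions from PosSLP \citep{allender2009,etessami2010}, we use a tiny scale produced by repeated squaring.

Take $\tau=1$ and $\gamma=1/2$. Every state has two actions, rewards are zero unless specified, and $s_\infty$ is absorbing. Let $V$ be the optimal unconstrained regularized value. A pair of states $(s^+,s^-)$ \emph{realizes} the number $V(s^+)-V(s^-)$.

\emph{Step 1: basic operations.}
A state whose two actions earn reward $1$ and lead to $s_\infty$ realizes $1$ together with $s_\infty$. Two further operations require two new states each.
\begin{itemize}
\item Suppose that $(s_j^+,s_j^-)$ realizes $x_j$ and $\sum_j|c_j|\le1/2$. By swapping states, we may assume $c_j\ge0$. Let both actions at a new state $t^\pm$ lead to $s_j^\pm$ with probability $2c_j$, and otherwise to $s_\infty$. Then $(t^+,t^-)$ realizes $\sum_jc_jx_j$.
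\item Suppose that $(s^+,s^-)$ realizes $x$. Let the two actions at $t^+$ lead to $s^+$ and $s^-$, respectively. Let both actions at $t^-$ lead to the uniform distribution on $\{s^+,s^-\}$. Then $(t^+,t^-)$ realizes $\psi(x)=\log\cosh(x/4)$.
\end{itemize}
For $|x|\le1$, we have $x^2/64\le\psi(x)\le x^2/32$ and $\psi(x)=x^2/32+\mc O(x^4)$.

\emph{Step 2: simulating a program.}
Consider a program with $k$ instructions and output $Y$. Replacing $Y$ by $2Y-1$, we may assume $Y\ne0$. Use registers $X=(X_0,\dots,X_k)$, initially all equal to $1$. Step $i$ replaces $X_i$ by $X_aX_b$ or $(X_a\pm X_b)X_0$, and replaces every other $X_j$ by $X_jX_0$. Each new register is thus a product $l_1(X)l_2(X)$ of linear forms whose coefficients have total absolute value at most $3$. All registers are bounded by $B=2^{2^k}$.

From a vector $x$ of small realized numbers, Step 1 realizes
\[
\frac14\,\psi\!\left(\frac{l_1(x)+l_2(x)}6\right)-\frac14\,\psi\!\left(\frac{l_1(x)-l_2(x)}6\right)
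=\frac{l_1(x)l_2(x)}{1152}+\mc O(\|x\|_\infty^4).
\]
Let $\xi_0$ be obtained by applying $\psi$ to $1$ a total of $2k+C_0$ times, where $C_0$ is a large absolute constant. Let $\xi_{i+1}=\xi_i^2/1152$. Start from $x=\xi_0\one$, and write the simulated vector after step $i$ as $\xi_i(X+e_i)$. Then $e_0=0$, and for an absolute constant $C$,
\[
\|e_{i+1}\|_\infty\le CB\|e_i\|_\infty+CB^4\xi_0^2\qquad\text{as long as }\|e_i\|_\infty\le1.
\]
Since $\xi_0\le2^{-2^{2k+C_0}}$, induction gives $\|e_i\|_\infty\le1/2$ for all $i\le k$. With $\mc O(k^2)$ states, we thus obtain a pair $(s^+,s^-)$ realizing a number $x$ that has the sign of $Y$ and satisfies $e^{-T}\le|x|\le1$. Here $T=2^{\mc O(k)}$ is an explicit integer.

\emph{Step 3: reading the sign.}
Add states $s_0,s_1,s_2$, and let $\rho$ be uniform on $\{s_0,s_1\}$. The two actions at $s_0$ lead to $s^+$ and $s^-$. At $s_1$, action $1$ earns reward $-2T-10$ and leads to $s_2$, and action $2$ leads to $s_\infty$. Both actions at $s_2$ lead to $s_\infty$. Put
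\[
u=\mu(s_0,1)-\mu(s_0,2),\qquad v=\mu(s_2,1).
\]
The unconstrained optimum has $u=\frac14\tanh(x/4)$. For the linear constraint $u\le0$, we therefore have $0\in\Lambda^\star$ if and only if $Y<0$. This constraint has a constant Slater margin, and the first statement follows.

Now impose $[u]_+^2\le v$ instead. Some policy has $u\le0$ and $v=1/8$, so the Slater margin is again constant. If $Y<0$, the unconstrained optimum is feasible, and $\pi^\star(1|s_2)=1/2$.

Suppose that $Y>0$, and let $\lambda\ge0$ be a Lagrange multiplier. The optimum maximizes $F_r-\lambda([u]_+^2-v)$. Since $F_r$ is concave and the penalty is differentiable, it also maximizes the objective in which the penalty is linearized at the optimum. Consequently,
\[
u=\tfrac14\tanh\big(x/4-2\lambda[u]_+\big),\qquad
\pi^\star(1|s_2)=\frac1{1+e^{-\lambda}},\qquad v\le e^{-2T-10+\lambda/2}.
\]
If $\lambda\le2$, the first equation forces $u\ge x/64$. Then $u^2\ge e^{-2T}/4096>e^{-2T-9}\ge v$, contradicting feasibility. Hence $\lambda>2$ and $\pi^\star(1|s_2)>0.88$. An approximation within $0.1$ distinguishes the two cases. \qed

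\section{Proof of the Result in Section~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Corollary~\ref{cor:gp}]
For the first statement, take one state, $N$ actions, and the constraints $\sum_i\mu_ia_i=0$. By assumption, $\mc P$ contains a positive vector. Let $x^\star$ be the minimum-norm minimizer of $f$. The condition $\nabla f(x^\star)=0$ and Lemma~\ref{lem:kkt} give
\[
\theta_i(\log c)=\log c_i+\ip{a_i}{x^\star}-\log f(x^\star).
\]
Compute a rational $q$ within $\varepsilon'/K$ of $\log c$, and apply Theorem~\ref{thm:main} with reward $q$, weight $1$ and accuracy $\varepsilon'$. By Theorem~\ref{thm:lip}, this gives every number $\ip{a_i-a_1}{x^\star}$ to accuracy $6\varepsilon'$.

The vector $x^\star$ lies in the span of the $a_i$. This equals the span of the $a_i-a_1$, because $0$ is in the affine hull of the $a_i$. Hence $x^\star$ is recovered from these numbers by a rational linear map of polynomial length. It suffices to take $\varepsilon'$ to be $\varepsilon$ times an inverse exponential in a polynomial of the input length.

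For the second statement, take one state with actions $(i,j)$ and rewards $-C_{ij}$, and require all row and column sums of $\mu$ to equal $1/m$. By \eqref{eq:kkt}, $m\pi_\tau^\star$ is the doubly stochastic scaling of $e^{-C/\tau}$. Here $L_0\le\poly(m)$, so the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Supporting Lemmas}

We use the following standard results.

\begin{lemma}[{\citealp{hoffman1952}; \citealp[Chapter~10]{schrijver1986}}]\label{lem:lp}
Let $A$ be a rational matrix of encoding length $\ell$.
\begin{enumerate}
\item For every real $b$ such that $\{x:Ax\le b\}$ is nonempty, every $y$ is within $\ell_\infty$-distance $2^{\poly(\ell)}\|[Ay-b]_+\|_\infty$ of this set.
\item Suppose that $b$ is also rational of length at most $\ell$. If $Ax\le b$ is feasible, it has a solution of length $\poly(\ell)$, and all its vertices have length $\poly(\ell)$. If it is infeasible, then $\|[Ay-b]_+\|_\infty\ge2^{-\poly(\ell)}$ for every $y$.
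\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{tardos1986}]\label{lem:tardos}
A rational linear program and its dual can be solved with a number of arithmetic operations that is polynomial in the encoding length of the constraint matrix alone. All numbers used have length polynomial in that of the whole program.
\end{lemma}

\begin{lemma}[{Ellipsoid method; \citealp[Chapter~4]{gls1988}}]\label{lem:ellipsoid}
Let $\mc Q$ be a nonempty polytope given by rational inequalities of length $\ell$. Let $F$ be concave on $\mc Q$, with $|F(x)-F(y)|\le C\sqrt{\|x-y\|_1}$ for some $C\ge2$. Suppose that $F$ can be evaluated at rational points to any number of digits in polynomial time. Then a rational point of $\mc Q$ with value at least $\max_{\mc Q}F-\xi$ can be found in time $\poly(\ell,\log C,\log(1/\xi))$.
\end{lemma}

\end{document}
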